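# Annealed Replication with an Entropy Term Finds Planted Cliques of Size (1+ε)√(n/e) in G(n,1/2)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze, Budinich, Pelillo and Rossi proposed to search for large cliques by running replicator dynamics on the Motzkin–Straus program with a negative regularization parameter α. We prove a guarantee for a variant of their method, in which α is fixed at $(1-\sqrt{n/e})/2$ and an added entropy term is cooled in a bounded number of stages. Let a clique of size $\lfloor\kappa\sqrt n\rfloor$, with κ fixed, be planted in $G(n,1/2)$. If $\kappa>e^{-1/2}$ and the cooling steps are small enough, then with high probability every method that ascends to an approximately stationary point in each stage ends next to the planted clique. If $\kappa<e^{-1/2}$, no such method does. The guarantee holds for replicator dynamics, for an iteration with $O(\log n)$ matrix–vector products, and for a polynomial-time simulated annealing chain. Local ascent therefore works below the spectral threshold $\sqrt n$ and matches the message-passing threshold of Deshpande and Montanari. Earlier results for gradient descent and Markov chains required $C\sqrt n$ with an unspecified constant $C$.

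## 1 Introduction

The Motzkin–Straus theorem [18] turns the maximum clique problem into the maximization of a quadratic form over the simplex, and replicator dynamics are a natural local method for that program. Their weakness is the abundance of poor local solutions. Bomze, Budinich, Pelillo and Rossi [4] observed that adding $\alpha x'x$ to the objective, with $\alpha<0$, destabilizes small cliques before large ones. They built an annealing heuristic on this fact, calibrated it on random graphs, and supported it by experiments. How large a clique must be for such a method to find it was left open.

The standard setting for this question is the planted clique model [16]. Spectral methods find a planted clique of order $\sqrt n$ [1], and the leading eigenvector of the centered adjacency matrix becomes informative at size $\sqrt n$. Deshpande and Montanari [10] reached $(1+\varepsilon)\sqrt{n/e}$ in nearly linear time with a message-passing algorithm designed for the model. Smaller constants can be bought with a higher polynomial running time [1]; see [17] for recent work on this regime.

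General-purpose optimization has lagged behind. Jerrum [16] showed that the Metropolis process on cliques is slow, and Chen, Mossel and Zadik [8] extended this to planted cliques of almost linear size. The closest positive result is due to Gheissari, Jagannath and Xu [14]. They prove that gradient descent and a low-temperature chain, for a penalized energy on vertex subsets, succeed at size $C\sqrt n$ with an unspecified $C$.

We show that annealing closes the gap to message passing. Two changes are made to the method of [4]: the parameter α has order $-\sqrt n$ rather than $-\log n$, and the quantity being cooled is the weight of an entropy term. We do not improve the threshold of [10]. What is new is that plain ascent on an explicit function attains it, because the obstructing local maximum disappears.

The negative parameter plays two roles. As in [4], it destabilizes cliques that are too small. It also cancels the feedback of a vertex on itself, which is the Onsager reaction term of spin glass theory [21]. At clique size $\sqrt{n/e}$ both roles call for the same α.

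Several ingredients of the proof have precedents. Montanari and Richard [19] matched a Gaussian comparison bound with a message-passing construction for non-negative principal components. Local convexity of TAP free energies was proved for Gaussian noise in [5, 6]. Treating the large coordinates of a vector separately, using the sharp sub-Gaussian bound for random signs, comes from the large deviation theory of random matrices [9, 15]. Here we derive local concavity for a random *sign* matrix from a bound on pairs of points. We then resolve the landscape on the much finer scale of the clique.

Section 2 defines the program and states the results. Section 3 bounds the objective on a purely random graph, and Section 4 adds the planted clique. Section 5 analyzes the annealing procedures, and Section 6 concludes.

## 2 Evolution towards the planted clique

### 2.1 A two-parameter continuous formulation

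Draw $G^\circ$ from $G(n,1/2)$ and, independently, a uniform set $K$ of $k=\lfloor\kappa\sqrt n\rfloor$ vertices, where $\kappa>0$ is fixed. Let $A$ be the adjacency matrix of the graph obtained by completing $K$ to a clique. Write $S^n$ for the standard simplex and $x^K$ for the uniform distribution on $K$. "Whp" means with probability tending to 1 as $n\to\infty$.

We maximize over $S^n$ the function

$$f_\tau(x)=x'(A+\alpha I)x-\tau\sum_i x_i\log(nx_i),\qquad \alpha=\tfrac12\big(1-\sqrt{n/e}\big). \tag{1}$$

To leading order, this α is the value that [4] associates with cliques of size $\sqrt{n/e}$. It does not depend on κ.

Let $\pi(x)\in S^n$ have coordinates proportional to $\exp\big(2[(A+\alpha I)x]_i/\tau\big)$, and put

$$\operatorname{gap}_\tau(x)=\tau\sum_i x_i\log\frac{x_i}{\pi_i(x)} .$$

The gap is non-negative. It vanishes exactly at the interior stationary points of $f_\tau$.

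### 2.2 Annealing dynamics and the main results

Fix an integer $J$, and let $\tau_j=J/(j\sqrt n)$ for $1\le j\le J$, with $\tau_0=\tau_1$. An *annealing sequence* is a sequence $x^0,\dots,x^J$ in $S^n$ that starts at the barycenter and satisfies

$$f_{\tau_j}(x^j)\ge f_{\tau_{j-1}}(x^{j-1})-2n^{-3/2},\qquad \operatorname{gap}_{\tau_j}(x^j)\le n^{-3/2}\qquad(1\le j\le J).$$

Lowering τ can only raise $f_\tau$, so the first condition holds for any ascent method.

**Theorem 1** *(a) Let $\kappa>e^{-1/2}$ and $\delta>0$. For every sufficiently large fixed $J$, whp every annealing sequence satisfies $\|x^J-x^K\|_1\le\delta$.*

*(b) Let $\kappa<e^{-1/2}$. For every fixed $J$, whp every annealing sequence satisfies $\sum_{i\in K}x_i^J=O(n^{-1/4})$.*

With $\delta=1/10$, part (a) gives exact recovery: $K=\{i:(Ax^J)_i>3/4\}$. Indeed, whp no vertex outside $K$ has more than $0.51k$ neighbors in $K$.

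**Theorem 2** *Let $\kappa>e^{-1/2}$ and $\delta>0$, and let $J$ be fixed and sufficiently large. Start at the barycenter and run one of the following procedures for $\tau=\tau_1,\dots,\tau_J$ in turn. Then whp the final point is within $\ell_1$-distance δ of $x^K$.*

*(a) Follow the replicator dynamics $\dot x_i=x_i[\partial_if_\tau(x)-x'\nabla f_\tau(x)]$ until the gap is at most $n^{-3/2}$.*

*(b) Perform $C\log n$ steps, with $C=C(\kappa,\delta,J)$, of*

$$x\leftarrow\arg\max_{z\in S^n}\Big\{2z'(A+\alpha I)x-2\sqrt n\,|z-x|^2-\tau\sum_i z_i\log(nz_i)\Big\}. \tag{2}$$

*(c) Let $x$ be the empirical distribution of $n^7$ tokens placed on the vertices. Perform $n^9$ steps of the Gibbs sampler for the weight $\exp\big(n^7x'(A+\alpha I)x/\tau\big)$, each of which resamples the position of a random token.*

Step (2) is an instance of the concave–convex procedure [23]. It needs one matrix–vector product and the solution of a separable problem with one multiplier. The exponents in (c) are not optimized.

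### 2.3 Rescaling and standard facts

Throughout, $b=e^{-1/2}$, $\mathbf 1$ is the all-ones vector, and $|\cdot|$ is the Euclidean norm. We use $\|\cdot\|$ for the operator norm of a matrix and the $L^2$ norm of a random variable. The letters $c,C$ denote positive constants that may change from line to line.

Put $y=nx\in\mathcal Y:=nS^n$, $T=\tau\sqrt n$ and $W=(2A-\mathbf 1\mathbf 1'+I)/\sqrt n$. Then $f_\tau(x)=\frac12+n^{-3/2}F(y)$, where

$$F(y)=q(y)-TH(y),\qquad q(y)=\tfrac12y'Wy-\tfrac b2|y|^2,\qquad H(y)=\sum_i\varphi(y_i).$$

Here $\varphi(t)=t\log t$ for $t>0$, and $\varphi(t)=0$ for $t\le0$. Note that $H\ge0$ on $\mathcal Y$.

For $y>0$ we write $\nabla F(y)=Wy-by-T\log y$, omitting a multiple of $\mathbf 1$. The *residual* is $r(y)=\min_\lambda|\nabla F(y)-\lambda\mathbf 1|$. The symbols $W^\circ,F^\circ,q^\circ,r^\circ$ refer to $G^\circ$.

We use four facts.

**(F1)** Whp $\|W^\circ\|\le3$ [13]. For each $\gamma>0$ there is $\delta>0$ such that whp $\|W^\circ_{II}\|\le\gamma$ for all $|I|\le\delta n$. This follows from Hoeffding's inequality and a union bound over nets.

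**(F2)** With $v=\mathbf 1_K/\sqrt k$, we have $W=W^\circ+\kappa vv'+E$. Here $E$ is supported on $K\times K$, and $\|E\|=o(1)$ by (F1).

**(F3)** For each $\gamma>0$ there is Λ such that whp all $y\ge0$ with $\mathbf 1'y\le n$ and $|y|^2\ge\Lambda n$ satisfy
$$|y'W^\circ y|\le\gamma|y|^2,\qquad |v'W^\circ y|\le\gamma|y|.$$
To see this, apply (F1) to $I=K\cup\{i:y_i>2/\delta\}$. Outside $I$, the squared norm of $y$ is at most $2n/\delta$. In particular, for $y\ge 0$ with $\mathbf 1'y\le n$, the bound $q^\circ(y)\ge-n$ forces $|y|^2\le Cn$ with an absolute constant $C$.

**(F4)** Since $|\varphi(t)|\le1+|t|^{3/2}$, any $\delta n$ coordinates of a vector with $|y|^2\le\Lambda n$ contribute at most $(\delta+\delta^{1/4}\Lambda^{3/4})n$ to $H(y)$ in absolute value. Hence $H(y)/n$ is uniformly continuous in $y/\sqrt n$ on such vectors, uniformly in $n$.

## 3 Bounds for the annealed objective on a random graph

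In this section we show that for $T>\sqrt e$ all near-maximizers of $F^\circ$ lie in one small ball, and that $F^\circ$ is strongly concave there. We begin with a scalar problem.

Let $Z$ be a standard Gaussian vector in $\mathbb R^2$. For $u>0$, let η be the inverse of $y\mapsto T\log y+uy$. Its derivative is $\eta/(T+u\eta)$. For $s\in\mathbb R^2$ put
$$Y_s=\eta(s'Z-\lambda_{|s|}),$$
where $\lambda_{|s|}$ is chosen so that $\mathbb EY_s=1$. Finally, put
$$\chi(|s|)=\mathbb E\frac{Y_s}{T+uY_s},\qquad \psi(y)=T\varphi(y)+\tfrac u2y^2 .$$

**Proposition 3** *Let $T>\sqrt e$. There are $u\in[b-1/T,b]$ and $\sigma\in[1,\sqrt e]$ such that $Y=Y_{(\sigma,0)}$ and $\chi=\chi(\sigma)$ satisfy*
$$\mathbb EY^2=\sigma^2,\qquad u+\chi=b.$$
*Fix such a pair and put $p=p(T)=\chi\sigma^2/2-\mathbb E\psi(Y)$.*

*(a) For every $s$ and every $V\ge0$ in $L^2$ with $\mathbb EV=1$,*
$$\mathbb E[s'Z\,V-\psi(V)]-\tfrac\chi2|s|^2\le p-c(|s|-\sigma)^2-\tfrac u2\|V-Y_s\|^2 .$$

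*(b) Always $\|Y_s-Y_t\|\le|s-t|/u$. If $|s|=|t|=\sigma$, then $\|Y_s-Y_t\|\le(\sigma/T)|s-t|$.*

*(c) $u\to0$ as $T\downarrow\sqrt e$.*

*The numbers $c,u,\chi$ are bounded away from zero for $T$ in compact subsets of $(\sqrt e,\infty)$.*

**Proof.** Take any $(u,\sigma)$ in the stated rectangle, and compare $Y$ with $Y_0=\exp(\sigma Z_1/T-\sigma^2/2T^2)$. Both have mean one and increase with $Z_1$, and $Y/Y_0$ decreases. So $Y_0-Y$ changes sign once, from negative to positive, and $\mathbb E[(Y_0-Y)(Y_0+Y)]\ge0$. This gives
$$1\le\mathbb EY^2\le e^{\sigma^2/T^2}\le e .$$
Also $0<\chi(\sigma)<1/T$. Hence $(u,\sigma)\mapsto(b-\chi(\sigma),\|Y\|)$ maps the rectangle continuously into itself, and it has a fixed point.

(a) Since ψ is $u$-strongly convex,
$$\mathbb E[s'Z\,V-\psi(V)]\le\Omega(|s|)-\tfrac u2\|V-Y_s\|^2, \tag{3}$$
where $\Omega(|s|)$ is the value of the left side at $V=Y_s$. The envelope theorem and Gaussian integration by parts give $d\Omega/dt=t\chi(t)$ and $\Omega(\sigma)-\chi\sigma^2/2=p$.

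Write $U=Y_{(t,0)}$ for $t>0$. The variable $\partial_tU$ has mean zero and changes sign once, from negative to positive, as $Z_1$ grows. The variable $T/(T+uU)^2$ decreases strictly in $Z_1$. Therefore
$$\frac{d\chi}{dt}=\mathbb E\Big[\frac{T\,\partial_tU}{(T+uU)^2}\Big]<0 .$$
It follows that
$$p-\Omega(t)+\tfrac\chi2t^2=\int_\sigma^t z\,(\chi(\sigma)-\chi(z))\,dz\ge c(t-\sigma)^2\qquad(t\ge0).$$
Uniformity of the constants follows by compactness in $(T,u,\sigma)$.

(b) For the first bound, add the instances of (3) for $(s,Y_t)$ and $(t,Y_s)$. For the second, let $c_j$ be the normalized Hermite coefficients of $Y$, and let $\rho=s't/\sigma^2$. Then
$$\|Y_s-Y_t\|^2=2\sum_jc_j^2(1-\rho^j)\le2(1-\rho)\sum_jjc_j^2=|s-t|^2\,\mathbb E\frac{Y^2}{(T+uY)^2}\le\frac{\sigma^2}{T^2}|s-t|^2 .$$

(c) Use $\sigma\le T$ and Jensen's inequality for the convex function $y^3/(T+uy)$:
$$b-\frac1T=u\Big(1-\frac{\sigma^2}{T^2}+\frac u{T^2}\,\mathbb E\frac{Y^3}{T+uY}\Big)\ge\frac{u^2}{T^2(T+u)} .$$
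The left side tends to zero. □

Next we compare $F^\circ$ with this scalar problem. We have to allow a few negative coordinates. Let $D(\Lambda,\delta)$ be the set of $y\in\mathbb R^n$ with $|y|^2\le\Lambda n$, $|\mathbf 1'y-n|\le\delta n$, and at most $\delta n$ negative coordinates.

Consider a non-negative random vector $V=(V_1,V_2)$ in $L^2$ with $\mathbb EV_a=1$, defined on a space that carries $Z$. Put $Q=\mathbb EVV'$ and $\bar V=\mathbb E[V\mid Z]$. For a positive semidefinite $2\times2$ matrix Σ, define
$$\mathcal P(V,\Sigma)=\mathbb E[V'Q^{1/2}Z]-\tfrac b2\operatorname{tr}Q-T\sum_a\mathbb E\varphi(\bar V_a)-\tfrac12\big(b-\tfrac1T\big)\operatorname{tr}\Sigma .$$

**Proposition 4** *Fix $T,\Lambda,\zeta>0$ and a linear function Θ on $2\times2$ matrices. There is $\delta>0$, locally uniform in $T$, such that whp all $y^1,y^2\in D(\Lambda,\delta)$, with Gram matrix $n\mathsf G$, satisfy*
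$$\tfrac1n\big(F^\circ(y^1)+F^\circ(y^2)\big)+\Theta(\mathsf G)\le\sup_{V,\Sigma}\{\mathcal P(V,\Sigma)+\Theta(Q+\Sigma)\}+\zeta .$$

**Proof.** Fix a small $\gamma>0$. We call an error *negligible* if it tends to zero as first $n\to\infty$ and then $\gamma\to0$.

*Step 1: separating the large coordinates.* Take levels $1=M_1<M_2<\dots<M_{m+1}$, where $m=\lceil2\Lambda/\gamma^2\rceil$. Let $\ell_i=\max(y_i^1,y_i^2)$, except that $\ell_i=\infty$ if one of these two numbers is negative.

For some $j$, the coordinates with $M_j<\ell_i\le M_{j+1}$ have total squared norm at most $\gamma^2n$. The set $I=\{i:\ell_i>M_{j+1}\}$ has at most $(2\delta+2\Lambda/M_{j+1}^2)n$ elements.

Set the intermediate coordinates to zero. Rescale the coordinates outside $I$ to have mean one, and move $y^a_I$ to a point $w^a$ of a $\gamma\sqrt n$-net. This moves each $y^a$ by $O(\gamma\sqrt n)$. By (F1) and (F4) the resulting error is negligible, and so are the terms $(w^a)'W^\circ_{II}w^a/n$ and $H(w^a)/n$, which we drop.

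For fixed $j,I,w^1,w^2$, let Ξ be the supremum of the remaining expression. It is taken over vectors in $[0,2M_j]^{I^c}$ with mean one and squared norm at most $2\Lambda n$. The bounded differences inequality gives
$$\mathbb P(\Xi>\mathbb E\Xi+\gamma)\le\exp(-c_\Lambda\gamma^2n/M_j^4).$$
Choose each $M_{j+1}$ large enough in terms of $M_j$ and γ, and then choose δ small. A union bound over $j,I,w^1,w^2$ then succeeds, and it remains to bound $\mathbb E\Xi$.

*Step 2: passing to a Gaussian matrix.* We use Lindeberg's method [7] in the following form. Let Ψ be a bounded function on a set of pairs of vectors with coordinates in $[0,M]$. Then
$$\mathbb E\sup\Big\{\tfrac12\sum_a(y^a)'W^\circ y^a+\Psi(y^1,y^2)\Big\} \tag{4}$$
changes by $o(n)$, uniformly in Ψ, if $W^\circ$ is replaced by a GOE matrix with off-diagonal variance $1/n$.

To see this, round the vectors in the quadratic term to a grid of mesh $n^{-1/8}$. Then replace the supremum by a soft maximum with inverse temperature $n^{1/8}$. These steps cost $O(n^{7/8}\log n)$. Exchanging the entries one at a time costs $O(n^2\cdot n^{1/4}\cdot n^{-3/2})$ by Taylor's formula, and the diagonal costs $O(\sqrt n)$.

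We apply this to the block $I^c\times I^c$, conditionally on $\xi^a=W^\circ_{I^cI}w^a$.

*Step 3: Gaussian comparison.* Let $U$ be the matrix with columns $y^a_{I^c}$, and let $Q=U'U/n$. Let $z_i\in\mathbb R^2$ be independent standard Gaussian vectors. We compare the quadratic process with $\sum_iU_{i\cdot}Q^{1/2}z_i$. Between $U$ and $\tilde U$, the increment variance of this linear process exceeds that of the quadratic one by
$$n\Big(\tfrac12\|Q-\tilde Q\|_F^2+\big\|U'\tilde U/n-Q^{1/2}\tilde Q^{1/2}\big\|_F^2\Big)\ge0 .$$
The Sudakov–Fernique inequality allows a common deterministic shift [22]. So replacing the quadratic process by the linear one can only increase the expected supremum.

*Step 4: the limit.* The rows $(z_i,\xi_i^1,\xi_i^2)$ are independent copies of a vector $(Z,\xi)$. Here ξ is independent of $Z$ and has covariance $\Sigma_{ac}=(w^a)'w^c/n$. Being a sum of random signs, it satisfies
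$$\mathbb Ee^{t\xi_a}\le e^{t^2\Sigma_{aa}/2}.$$

The empirical law of the rows is at expected quadratic Wasserstein distance $o(1)$ from the law of $(Z,\xi)$, uniformly in $w^1,w^2$ [12]. Couple the two laws optimally, and let $V$ be the row of $U$ at the uniformly chosen index. Up to a negligible error, the expression to be bounded is
$$\mathbb E[V'Q^{1/2}Z]+\sum_a\mathbb E[\xi_aV_a-T\varphi(V_a)]-\tfrac b2\operatorname{tr}(Q+\Sigma)+\Theta(Q+\Sigma).$$
The Gibbs variational inequality gives
$$\mathbb E[\xi_aV_a]\le T\,\mathbb E\Big[V_a\log\frac{V_a}{\bar V_a}\Big]+T\log\mathbb E\big[\bar V_ae^{\xi_a/T}\big]\le T\,\mathbb E[\varphi(V_a)-\varphi(\bar V_a)]+\frac{\Sigma_{aa}}{2T}.$$
So the expression is at most $\mathcal P(V,\Sigma)+\Theta(Q+\Sigma)$. □

**Proposition 5** *Fix $T>\sqrt e$ and $\Lambda,\zeta>0$. There is $\delta>0$ such that whp all $y,z\in D(\Lambda,\delta)$ satisfy*
$$F^\circ(y)+F^\circ(z)\le2np-c_1|y-z|^2+\zeta n, \tag{5}$$
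$$F^\circ(y)\le-\tfrac12\big(b-\tfrac1T\big)|y|^2+\zeta n. \tag{6}$$
*Here $c_1>0$ depends only on $T$, and both $c_1$ and δ are locally uniform in $T$.*

*Moreover, whp some $y\in\mathcal Y$ with bounded coordinates has $F^\circ(y)\ge n(p-\zeta)$ and an empirical law within quadratic Wasserstein distance ζ of the law of $Y$.*

**Proof.** The variable $(Q^{1/2}Z)_a$ is Gaussian with variance $Q_{aa}$. The Gibbs inequality therefore gives
$$\mathcal P\le-\tfrac12\big(b-\tfrac1T\big)\operatorname{tr}(Q+\Sigma),$$
and (6) follows from Proposition 4.

For (5), let $S$ be the matrix with columns $s_a=\mathbb E[ZV_a]/\chi$. Then $\mathbb E[V'Q^{1/2}Z]=\chi\operatorname{tr}(Q^{1/2}S)$. Completing the square and using $b=\chi+u$, we get
$$\begin{aligned}\mathcal P={}&\sum_a\Big(\mathbb E[s_a'Z\,\bar V_a-\psi(\bar V_a)]-\tfrac\chi2|s_a|^2-\tfrac u2\|V_a-\bar V_a\|^2\Big)\\&-\tfrac\chi2\|Q^{1/2}-S\|_F^2-\tfrac12\big(b-\tfrac1T\big)\operatorname{tr}\Sigma .\end{aligned}$$
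By Proposition 3(a), $\Delta=2p-\mathcal P$ is non-negative. Moreover, each of
$$\|V_a-Y_{s_a}\|^2,\qquad(|s_a|-\sigma)^2,\qquad\|Q^{1/2}-S\|_F^2,\qquad\operatorname{tr}\Sigma$$
is at most $C\Delta$.

Let $d=(1,-1)'$. Then $\|V_1-V_2\|=|Q^{1/2}d|$ and $|s_1-s_2|=|Sd|$. Move $s_1,s_2$ to the circle of radius σ and apply Proposition 3(b):
$$\|V_1-V_2\|\le\frac\sigma T|s_1-s_2|+C\sqrt\Delta\le\frac\sigma T\|V_1-V_2\|+C\sqrt\Delta .$$
Since $\sigma\le\sqrt e<T$, this yields $d'(Q+\Sigma)d\le C\Delta$. Now (5) follows from Proposition 4 with $\Theta(\mathsf G)=c_1d'\mathsf Gd$.

For the last assertion, first let $\mathsf W$ be a GOE matrix. Put $y^0=\sigma\mathbf 1$ and $h^1=\mathsf Wy^0$, and for $t\ge1$ put
$$y^t=\eta(h^t-\lambda_\sigma),\qquad h^{t+1}=\mathsf Wy^t-\chi y^{t-1}.$$
The function η is Lipschitz, and χ is its mean derivative. By the state evolution theorem [2, 3], the joint empirical law of finitely many $h^t$ converges in probability, in quadratic Wasserstein distance, to a centered Gaussian law. In this limit, $\mathbb Eh^{s+1}h^{t+1}=\mathbb Ey^sy^t$.

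All the limiting variances equal $\sigma^2$. For $t\ge2$, Proposition 3(b) gives
$$\|h^{t+1}-h^t\|=\|y^t-y^{t-1}\|\le(\sigma/T)\|h^t-h^{t-1}\| .$$
Letting $n\to\infty$ and then $t\to\infty$, we obtain
$$(y^t)'\mathsf Wy^t/n\to\mathbb E[\sigma Z_1Y]+\chi\sigma^2=2\chi\sigma^2 .$$
So the objective divided by $n$ tends to $p$.

Truncating at a large constant and normalizing the mean changes this value arbitrarily little. Finally, apply (4) to the set of bounded vectors in $\mathcal Y$ whose law is within ζ of that of $Y$, and use the bounded differences inequality. This transfers the lower bound to $W^\circ$. □

By (F3) and Proposition 5, $\max_{\mathcal Y}F^\circ=np(T)+o(n)$. Thus $p$ is a limit of convex functions of $T$, and so it is continuous. Evaluating at $\mathbf 1$ and using (6), we get
$$-\tfrac b2\le p(T)\le-\tfrac b2+\tfrac1{2T}. \tag{7}$$

We need a reference point that does not depend on the edges meeting $K$. Let $B$ be the complement of $K$. Let $y^*\in\mathbb R^B$ maximize
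$$\tfrac12y'W_{BB}y-\tfrac b2|y|^2-TH(y)$$
among non-negative vectors of mean one, and put $\hat y=(y^*,\mathbf 1_K)\in\mathcal Y$.

The entropy term makes $y^*$ positive, so
$$W_{BB}y^*-by^*-T\log y^*=\lambda^*\mathbf 1. \tag{8}$$
Comparison with $\mathbf 1$ and (F3) give $|y^*|^2\le Cn$ and $0\le TH(y^*)\le Cn$. Multiplying (8) by $y^*$ then gives $|\lambda^*|\le C$. Hence $|\log y^*|^2\le Cn$. These constants do not depend on $T>\sqrt e$.

Restricting the bounded vector of Proposition 5 to $B$ and rescaling it shows that $F^\circ(\hat y)=np+o(n)$. Let $y^\circ$ be a maximizer of $F^\circ$ on $\mathcal Y$. By (5), the empirical laws of both $\hat y$ and $y^\circ$ converge to the law of $Y$ in quadratic Wasserstein distance.

**Theorem 6** *Fix $T_->\sqrt e$. There are $c_0,\rho_0>0$, and for each $\rho>0$ there is $\varepsilon>0$, such that the following hold whp for any fixed $T\ge T_-$ and Λ.*

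*(a) For a sufficiently small fixed δ, every $y\in D(\Lambda,\delta)$ with $F^\circ(y)\ge n(p-\varepsilon)$ satisfies $|y-\hat y|\le\rho\sqrt n$.*

*(b) If $y>0$, $|y-\hat y|\le\rho_0\sqrt n$ and $z\perp\mathbf 1$, then*
$$z'W^\circ z-b|z|^2-T\sum_i z_i^2/y_i\le-c_0|z|^2. \tag{9}$$

**Proof.** (a) By (6) and (7), both $y$ and $\hat y$ lie within squared distance $C(\varepsilon+1/T)n$ of $\mathbf 1$. This settles all $T$ above a bound that depends on ρ. The remaining $T$ form a compact set, on which we use (5).

(b) Suppose first that $T$ exceeds a large constant and $\rho_0$ is small. Then $|y-\mathbf 1|^2/n$ is small, so $I=\{i:y_i>2\}$ satisfies $\|W^\circ_{II}\|\le b/4$. Hence
$$z'W^\circ z\le\tfrac b2|z|^2+(3+36/b)|z_{I^c}|^2 .$$
Since $T\sum_iz_i^2/y_i\ge\frac T2|z_{I^c}|^2$, inequality (9) follows.

Now let $T$ lie in a compact interval. We apply (5) to two points on opposite sides of $\hat y$. Normalize $|z|^2=n$. We may assume $T\sum_iz_i^2/y_i\le3n$, since otherwise (9) is immediate.

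Fix a small γ and large levels $L_1<\dots<L_{m+1}$, where $m=\lceil\gamma^{-2}\rceil$. Put $\ell_i=\max(|z_i|,1/\hat y_i)$, except that $\ell_i=\infty$ if $|y_i-\hat y_i|>\sqrt{\rho_0}$. Then
$$\#\{i:\ell_i>L\}\le\big(L^{-2}+C/\log^2L+\rho_0\big)n .$$
Choose $j$ so that the coordinates with $L_j<\ell_i\le L_{j+1}$ contribute at most $\gamma^2n$ to $|z|^2$. Call $i$ *low* if $\ell_i\le L_j$ and *high* if $\ell_i>L_{j+1}$.

Define $\tilde z_i=z_i-\theta\hat y_i$ for low $i$, $\tilde z_i=z_i$ for high $i$, and $\tilde z_i=0$ otherwise. Here θ is chosen so that $\tilde z\perp\mathbf 1$. For $L_1$ large and $\rho_0$ small, the low coordinates of $\hat y$ sum to at least $n/2$. Thus $|\theta|\le2\gamma$ and $|\tilde z-z|\le C\gamma\sqrt n$.

Put $t=\gamma/L_j^2$. We choose the levels successively, and $\rho_0$ last, so that three conditions hold for every $j$:

- The high coordinates are few enough for (5) to apply with $\zeta=\gamma t^2$.
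- By (F4), they contribute at most $\gamma t^2n$ in total to the entropy terms below.
- Every low coordinate satisfies $y_i\le(1+\gamma)\hat y_i$.

For low $i$ we have $t|\tilde z_i|\le2\gamma\hat y_i$, so only high coordinates of $\hat y\pm t\tilde z$ can be negative. Also
$$\sum_{i\text{ low}}\tilde z_i^2/\hat y_i\le(1+\gamma)\sum_iz_i^2/y_i+C\gamma n .$$
Taylor's formula now gives
$$F^\circ(\hat y+t\tilde z)+F^\circ(\hat y-t\tilde z)-2F^\circ(\hat y)\ge t^2\Big(z'W^\circ z-bn-T\sum_iz_i^2/y_i-C\gamma n\Big).$$
By (5), the left side is at most $-4c_1t^2|\tilde z|^2+\gamma t^2n+o(n)$. Taking γ small proves (9). □

## 4 Analysis of the landscape with a planted clique

Write $y=(y_B,w)$ with $w\in\mathbb R^K$. Put $X=W_{KB}$ and $g=Xy^*$. The matrix $X$ is independent of $W_{BB}$, and hence of $y^*$. By Chebyshev's inequality, $|g|^2/k\to\sigma^2$ in probability.

The residual on $B$ is
$$r_B(y)=\min_\lambda\big|W_{BB}y_B+X'w-by_B-T\log y_B-\lambda\mathbf 1\big| .$$
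It is at most $r(y)$ and at most $r^\circ(y)$. The next result describes how the rest of the graph reacts to the weights on $K$.

**Proposition 7** *Fix $T_->\sqrt e$. There is $C$, and for each $\gamma>0$ there is $\rho>0$, with the following property. For each fixed $T\ge T_-$ there is a number $\chi_n$, determined by $W_{BB}$, such that whp $0\le\chi_n\le b$ and*
$$|Xy_B-g-\chi_nw|\le\gamma(|w|+\sqrt k)+Cr_B(y) \tag{10}$$
*for all positive $y\in\mathcal Y$ with $|y-\hat y|\le\rho\sqrt n$.*

**Proof.** All constants in this proof are uniform in $T\ge T_-$. Put $h(t)=T\log t+bt$ and $D_i=y_i^*/(T+by_i^*)$.

Let Γ be the inverse on $\mathbf 1^\perp$ of the form $\operatorname{diag}(1/D_i)-W_{BB}$, extended by $\Gamma\mathbf 1=0$. By (9), whp Γ is positive semidefinite with norm at most $1/c_0$. We condition on $W_{BB}$ and put $\chi_n=\operatorname{tr}\Gamma/n$.

For a unit vector $w$, the vector $X'w$ has independent sub-Gaussian coordinates of variance $1/n$. The Hanson–Wright inequality [20] and a net of size $9^k$ give
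$$\|X\Gamma X'-\chi_nI\|=o(1). \tag{11}$$
Apply (9) at $(y^*,(\log n)\mathbf 1_K)$ in the direction $(\Gamma X'w,w)$, with $w\perp\mathbf 1_K$. Together with (11) this gives $\chi_n\le b$.

For general $w$, put $z=\Gamma X'w$ and $\xi_i=z_i/D_i$. Then
$$\xi=W_{BB}z+X'w+\nu\mathbf 1,$$
where ν is determined by $\sum_iD_i\xi_i=0$. We have $|D|\le C\sqrt n/T$, and $\sum_iD_i\ge cn/T$ by Cauchy–Schwarz. So $\xi=LX'w$, where $L$ depends only on $W_{BB}$ and $\|L\|\le C$.

Hoeffding's inequality and nets, as in (F1), provide $\delta>0$ such that whp $|\xi_I|\le\gamma|w|$ for all $w$ and all $|I|\le\delta n$. If $|w|\le2\rho\sqrt n$, then all but the $\delta n$ largest coordinates of ξ are at most $C\rho/\sqrt\delta$ in absolute value.

Put $\bar y=h^{-1}(h(y^*)+\xi)$, coordinatewise. The first two derivatives of $h^{-1}$ are bounded, so
$$|\bar y_i-y_i^*-z_i|\le C\min(\xi_i^2,|\xi_i|).$$
For small ρ this gives $|\bar y-y^*-z|\le C\gamma|w|$. By (8),
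$$W_{BB}\bar y+X'w-h(\bar y)=(\lambda^*-\nu)\mathbf 1+W_{BB}(\bar y-y^*-z).$$

Choose θ so that $\tilde y=\theta\bar y$ has the same sum as $y_B$. Then $|\theta-1|\sqrt n\le C\gamma(|w|+\sqrt k)$. Rescaling changes $T\log\bar y$ only by a constant vector. So the residual $r_B$ of $(\tilde y,w)$ is at most $C\gamma(|w|+\sqrt k)$.

For small ρ, inequality (9) holds on the segment from $(\tilde y,w)$ to $y$. Hence
$$c_0|y_B-\tilde y|\le r_B(y)+C\gamma(|w|+\sqrt k).$$
Multiply $y_B-y^*-\Gamma X'w$ by $X$, use (11), and rename γ. □

Put $a=v'y$. Let $\mu=a\sqrt k/n$ be the fraction of the mass that lies on $K$, and let $m=a/\sqrt k$ be the mean of $w$. The set
$$\mathcal C_\delta=\{y\in\mathcal Y:\ \mu>1-\delta,\ \ |y|^2-a^2<\delta|y|^2\}$$
is a neighborhood of $nx^K$.

The following theorem says that any nearly stationary point outside $\mathcal C_\delta$ with a competitive value has almost the value of $\hat y$. When $T$ is close to $\sqrt e$, there is no such point at all.

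**Theorem 8** *Let $\kappa>b$. There are $T_+>T_->\sqrt e$ and $\varepsilon>0$ with the following property. For any fixed $T\ge T_-$ and $\delta\in(0,\frac12)$ there is $C$ such that whp every positive $y\in\mathcal Y\setminus\mathcal C_\delta$ with $F(y)\ge n(p-\varepsilon)$ satisfies*
$$|F(y)-F(\hat y)|\le C\big(r(y)^2+\sqrt n\big). \tag{12}$$
*If $T\le T_+$, every such $y$ also satisfies*
$$r(y)^2\ge\sqrt n/C. \tag{13}$$

**Proof.** Since $\kappa>e^{-1/2}$, we can choose $\theta>1/e$ and $M\ge2e$ with $\kappa(1-e/M)>\theta\sqrt e$. By Proposition 3(c) there is $T_+>\sqrt e$ such that
$$\kappa(1-e/M)>T\theta+2uM\qquad\text{for }\sqrt e<T\le T_+ . \tag{14}$$
Let $T_-=(\sqrt e+T_+)/2$. A radius $\rho\le\rho_0$ is fixed in Case 3, and then $\varepsilon<\frac12$ is fixed in Case 2. Neither depends on $T$ or δ. Write $r=r(y)$.

The vector $av-\mu y$ is orthogonal to $\mathbf 1$ and has norm at most $2|y|$. Therefore
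$$(av-\mu y)'\nabla F(y)\le2|y|r. \tag{15}$$
Also, by Jensen's inequality, $v'\log y\le\sqrt k\log m\le\sqrt k\log n$.

*Case 1: $|y|^2\ge\Lambda n$.* Take Λ large, so that (F3) holds with a small γ. From $F(y)\ge-n$ we get $\kappa a^2\ge\frac b2|y|^2$. Expanding (15) with (F2), (F3) and $H\ge0$ gives
$$2|y|r\ge(\kappa-b)(1-\mu)a^2+b\mu(|y|^2-a^2)-3\gamma|y|^2 .$$
Since $y\notin\mathcal C_\delta$, the first two terms sum to at least $c\delta|y|^2$. For small γ we obtain $r\ge c\delta|y|$. As $|F(y)-F(\hat y)|\le C|y|^2$, both (12) and (13) follow.

*Case 2: $|y|^2<\Lambda n$ and $|y-\hat y|>\rho\sqrt n$.* Here $\mu=o(1)$, and (15) becomes
$$a\,v'W^\circ y+(\kappa-b)a^2\le2|y|r+o(n).$$
The vector $\tilde y=y-av$ has sum $n-o(n)$ and at most $k$ negative coordinates. By (F1), (F2) and (F4),
$$\begin{aligned}F(y)&=F^\circ(\tilde y)+\tfrac12(\kappa-b)a^2+a\,v'W^\circ y+o(n)\\&\le F^\circ(\tilde y)-\tfrac12(\kappa-b)a^2+2|y|r+o(n).\end{aligned}$$
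By (5), $F^\circ(\tilde y)\le np+o(n)$.

Suppose that $2|y|r\le\varepsilon n$. Then $F^\circ(\tilde y)\ge n(p-3\varepsilon)$ and $(\kappa-b)a^2\le6\varepsilon n$. For ε small in terms of ρ, Theorem 6(a) gives
$$|y-\hat y|\le|\tilde y-\hat y|+a\le\rho\sqrt n,$$
a contradiction. So $r^2\ge cn$. Since $|F(y)-F(\hat y)|\le Cn$, both claims follow.

*Case 3: $|y-\hat y|\le\rho\sqrt n$.* By (8), $r^\circ(\hat y)\le C\sqrt k$. By (F2), $r^\circ(y)\le r+\kappa a+o(|w|)$. Strong concavity (9) gives $c_0|y-\hat y|\le r^\circ(y)+r^\circ(\hat y)$. Hence
$$|w|+|y-\hat y|\le C_0(r+a+\sqrt k), \tag{16}$$
where $C_0$ does not depend on $T$. Choose ρ so that (10) holds with $\gamma C_0\le(\kappa-b)/4$.

Let λ attain the minimum in the definition of $r$. Then
$$|n\lambda-y'\nabla F(y)|\le|y|r, \tag{17}$$
so $|\lambda|\le C+Cr/\sqrt n$. Take the inner product of $\nabla F(y)-\lambda\mathbf 1$ with $v$, and use (10) and $\chi_n\ge0$:
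$$r\ge(\kappa-b)a-(\gamma+o(1))|w|-T\sqrt k\log m-Cr-C\sqrt k .$$
We have $T\log m\le\frac14(\kappa-b)m+C$. Together with (16), this gives $a\le C(r+\sqrt k)$, and so
$$|y-\hat y|\le C(r+\sqrt k). \tag{18}$$

By concavity,
$$|F^\circ(y)-F^\circ(\hat y)|\le\big(r^\circ(y)+r^\circ(\hat y)\big)|y-\hat y| .$$
Moreover $|F-F^\circ|\le C|w|^2$ at $y$, and likewise at $\hat y$. This proves (12).

*Proof of (13) in Case 3.* Let $T\le T_+$. We may assume $r\le\sqrt k$, so that $|y-\hat y|=O(\sqrt k)$ by (18).

We compare $y$ with the maximizer $y^\circ=(y_B^\circ,w^\circ)$ of $F^\circ$, whose multiplier we call $\lambda^\circ$. By Theorem 6, $|y^\circ-\hat y|=O(\sqrt k)$ as well. From (17) and (F4) we get $\lambda-\lambda^\circ=o(1)$.

At both points, (10) holds with arbitrarily small γ. Put $u_n=b-\chi_n\ge0$. The coordinates in $K$ then satisfy
$$T\log w^\circ+u_nw^\circ=g-\lambda^\circ\mathbf 1+o(\sqrt k), \tag{19}$$
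$$T\log w+u_nw=g+(\kappa m-\lambda^\circ)\mathbf 1+O(r)+o(\sqrt k), \tag{20}$$
with errors measured in Euclidean norm.

We claim that $u_n\le2u$ whp. Since $K$ is independent of $G^\circ$, the empirical law of $w^\circ$ converges weakly to the law of $Y$. By (19), the empirical variance of $T\log w^\circ+u_nw^\circ$ is at most $\sigma^2+o(1)$. This variance increases with $u_n\ge0$, because $\log w^\circ$ and $w^\circ$ are positively correlated. Variance is also lower semicontinuous under weak convergence. So if $u_n>2u$, the variance is asymptotically at least
$$\operatorname{Var}(T\log Y+2uY)>\operatorname{Var}(T\log Y+uY)=\sigma^2 .$$
This proves the claim.

Put $\omega_i=\min(w_i^\circ,M)$. Since $\mathbb EY^2\le e$, whp the mean $\bar\omega$ of these weights is at least $1-e/M\ge\frac12$. The inequality $\log t\le\theta t-1-\log\theta$ gives
$$\omega_i\log\frac{w_i}{w_i^\circ}\le\omega_i\log\frac{w_i}{\omega_i}\le\theta w_i-(1+\log\theta)\omega_i .$$
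Subtract (19) from (20), multiply the $i$-th coordinate by $\omega_i$, and average over $K$:
$$\kappa m\bar\omega-Cr/\sqrt k-o(1)\le(T\theta+2uM)m-T(1+\log\theta)\bar\omega .$$
By (14), this implies
$$Cr/\sqrt k\ge\tfrac12T(1+\log\theta)-o(1).$$
Since $\theta>1/e$, inequality (13) follows. □

## 5 The annealing procedures

In the rescaled variables, stage $j$ has temperature $T_j=J/j$. We write $F_j$ for its objective. We first record two observations, for $\kappa>b$.

*High values identify the clique.* Put $F_K=(\kappa-b)n^2/(2k)$, which has order $n^{3/2}$. If $|y|^2/n\to\infty$, then (F2) and (F3) give
$$2q(y)=(\kappa-b)a^2-b(|y|^2-a^2)+o(|y|^2),\qquad a^2=\mu^2n^2/k. \tag{21}$$
Since $0\le H\le n\log n$, it follows that $F\ge(1-C\delta_1)F_K$ on $\mathcal C_{\delta_1}$, where $C$ depends only on κ.

Conversely, let $\delta_1$ be small and suppose that $F(y)\ge(1-2C\delta_1)F_K$. Then $|y|^2/n\to\infty$, and (21) shows that $1-\mu^2$ and $(|y|^2-a^2)k/n^2$ are $O(\delta_1)$. Hence
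$$\|x-x^K\|_1\le2(1-\mu)+\frac{\sqrt k}{n}\sqrt{|y|^2-a^2}=O(\sqrt{\delta_1}).$$
Fix $\delta_1$ so that this is at most δ. A procedure then succeeds if it ever reaches the value of a point of $\mathcal C_{\delta_1}$ and loses only $O(1)$ afterwards.

*One step of (2).* The rescaled gap is
$$\mathcal G(y)=n^{3/2}\operatorname{gap}_\tau(x)=\max_{z\in\mathcal Y}\{\nabla q(y)'(z-y)-T(H(z)-H(y))\}.$$
Step (2) maps $y$ to the positive maximizer $y^+$ of
$$S(z)=\nabla q(y)'(z-y)-2|z-y|^2-T(H(z)-H(y)).$$
Put $d=y^+-y$ and $P=W+(4-b)I$. Whp $P$ is positive semidefinite and has bounded norm. We have
$$F(y^+)-F(y)=S(y^+)+\tfrac12d'Pd,\qquad 2|d|^2\le S(y^+)\le\mathcal G(y).$$
Also $\nabla F(y^+)-Pd$ is a multiple of $\mathbf 1$. Consequently
$$c\,r(y^+)^2\le F(y^+)-F(y)\le C\mathcal G(y). \tag{22}$$

**Proof of Theorem 1.** (a) Take $T_-,T_+,\varepsilon$ from Theorem 8. By (7), setting $p(\infty)=-b/2$ makes $p$ a uniformly continuous function of $1/T\in[0,1/T_-]$. Put $p_j=p(T_j)$ and $p_0=-b/2$. For all large $J$ there is $j^*$ with $T_{j^*}\in[T_-,T_+]$, and $p_j-p_{j-1}\le\varepsilon/2$ for $j\le j^*$.

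Let $y^j=nx^j$. We show by induction that $F_j(y^j)\ge np_j-o(n)$ for $j\le j^*$. This holds at the barycenter.

Suppose it holds for $j-1$. Since $\mathcal G(y^j)\le1$, inequality (22) shows that $z=(y^j)^+$ satisfies
$$F_j(z)\ge n(p_j-\varepsilon),\qquad r(z)=O(1),\qquad F_j(y^j)\ge F_j(z)-O(1).$$
By (12), either $z\in\mathcal C_{\delta_1}$ or $F_j(z)=np_j+o(n)$. In both cases the induction continues.

At $j=j^*$, inequality (13) forces $z\in\mathcal C_{\delta_1}$. The later stages lose only $O(1)$, so $\|x^J-x^K\|_1\le\delta$.

(b) Along an annealing sequence we have $q(y^j)\ge F_j(y^j)\ge-n$. By (F2) and (F3), for large Λ every $y\in\mathcal Y$ with $|y|^2\ge\Lambda n$ satisfies
$$q(y)\le-\tfrac14(b-\kappa)|y|^2<-n .$$
Thus $|y^J|^2<\Lambda n$, and $\mu\le\sqrt k\,|y^J|/n=O(n^{-1/4})$. □

**Proof of Theorem 2.** (a) Along the dynamics, the derivative of $\log(x_i/x_l)$ equals $-\tau\log(x_i/x_l)$ plus a bounded term. So the trajectory stays in a compact subset of the interior.

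The function $f_\tau$ is bounded, and its time derivative is the variance of $\tau\log(\pi_i/x_i)$ under $x$. This variance therefore tends to zero along a sequence of times, and so does the gap. Hence every stage ends, and the end points form an annealing sequence.

(b) We use the same induction. In a stage $j\le j^*$, let $\Delta_t$ be the value after $t$ steps minus $F_j(\hat y)$. Until the iterates enter $\mathcal C_{\delta_1}$, (12) and (22) give
$$\Delta_{t+1}-\Delta_t\ge\max\{0,\ c|\Delta_{t+1}|-C\sqrt n\}.$$
So $\Delta_t\ge-C\sqrt n$ after $O(\log n)$ steps, which is what the induction needs.

In stage $j^*$, (13) improves this to
$$\Delta_{t+1}-\Delta_t\ge c\big(|\Delta_{t+1}|+\sqrt n\big).$$
Since $F\le n^{3/2}$ everywhere on $\mathcal Y$, the iterates enter $\mathcal C_{\delta_1}$ within $O(\log n)$ steps.

(c) Each token has weight $s=n^{-6}$ in $y$. A step removes a token from vertex $l$ with probability $x_l$. It then places the token on vertex $i$ with probability $\pi_i(x)(1+O(s))$. For $t\ge s$ and $t\ge 0$ respectively,
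$$\varphi(t-s)-\varphi(t)\le-s\log t-s+s^2/t,\qquad \varphi(t+s)-\varphi(t)\le s\log(t+s)+s .$$
Since $\partial_iq=T\log(n\pi_i)$ up to a common constant, the change in $F$ is at least
$$sT\log\frac{n\pi_i}{y_i+s}+sT\log\frac{y_l}{n\pi_l}-\frac{Ts^2}{y_l}-Cs^2 .$$

By Jensen's inequality, the first term has mean at least $-Ts^2$ under π. The second has mean $n^{-7}\mathcal G(y)$, and the third has mean at least $-Ts^2$. All the logarithms are $O(n)$. So the expected change is at least
$$n^{-7}\mathcal G(y)-Cs^2n,$$
and the change itself is $O(sn)=O(n^{-5})$.

Apply Azuma's maximal inequality over the $n^9$ steps of a stage. Whp, between any two times of the stage, $F$ increases by at least $n^{-7}\sum_t\mathcal G(y_t)-1$, where the sum runs over the intervening steps. Since $F\le n^{3/2}$, some state of each stage has $\mathcal G\le1$. These states form an annealing sequence, and at most 1 is lost after the last of them. The proof of Theorem 1(a) now applies. □

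## 6 Conclusions

A negative regularization parameter, the device introduced in [4], combined with the cooling of an entropy term, lets local ascent find a planted clique of size $(1+\varepsilon)\sqrt{n/e}$ in $G(n,1/2)$. The guarantee comes from the objective function, so it covers deterministic and stochastic methods alike.

The proof also explains the constant. The random part of the landscape remains stable for all $T>\sqrt e$. As $T$ approaches $\sqrt e$, the quadratic penalty cancels the reaction of the rest of the graph. The mean weight $m$ on the clique must then approximately satisfy $\kappa m=T\log m$, which has no solution when $\kappa>T/e$.

Two questions remain open. We have not analyzed the original heuristic of [4], which varies α and has no entropy term. Our proof also needs edge density $1/2$, because Proposition 4 uses the sharp sub-Gaussian bound for symmetric signs.
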